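# An Elementary Proof of a Central Limit Theorem for Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $(X_n)$ take values in a Borel subset of a Polish space. Suppose its predictive distributions satisfy $a_{n+1}=q_na_n+(1-q_n)\,\alpha(X_{n+1})$, where the $q_n\in(0,1)$ are constants and $\alpha$ is a regular conditional distribution for the law of $X_1$. When the weights $1-q_n$ are square summable and satisfy a negligibility condition, Berti, Pratelli and Rigo proved a conditional and stable central limit theorem for $a_n$. This note gives a short, self-contained proof under the same assumptions. The proof iterates one inequality for conditional characteristic functions. It uses no martingale central limit theorem and no law of large numbers for squared increments. It also shows that the conditional convergence is almost sure, which answers a question of those authors.

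**Keywords:** almost sure conditional convergence; central limit theorem; characteristic function; predictive distribution; stable convergence

**MSC:** 60F05; 60G25; 60G42; 60B10

## 1. Introduction

Throughout, $S$ is a Borel subset of a Polish space, $\mathcal B$ is its Borel σ-field, and $F$ is the space of bounded Borel functions $f:S\to\mathbb R$, with norm $\|f\|=\sup|f|$. The integral of $f$ with respect to a probability measure $\lambda$ is written $\lambda(f)$.

Consider $S$-valued random variables $X_1,X_2,\dots$ on a probability space $(\Omega,\mathcal A,P)$. Put
$$\mathcal F_n=\sigma(X_1,\dots,X_n),\qquad \mathcal F_\infty=\sigma(X_1,X_2,\dots),\qquad E_n=E(\,\cdot\mid\mathcal F_n),$$
with $\mathcal F_0$ trivial. The $n$-th *predictive distribution* $a_n$ is a regular version of $P(X_{n+1}\in\cdot\mid\mathcal F_n)$. In particular, $\nu=a_0$ is the law of $X_1$.

Let $\alpha$ be a probability kernel on $(S,\mathcal B)$, and write $\alpha f$ for the function $x\mapsto\alpha(x)(f)$. The model studied by Berti, Pratelli and Rigo [1] is
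$$a_{n+1}=q_n\,a_n+r_n\,\alpha(X_{n+1})\qquad\text{a.s. for all }n\ge0,\tag{1}$$
where $q_n\in(0,1)$ is a constant and $r_n=1-q_n$. The kernel is required to satisfy, for some sub-σ-field $\mathcal G\subset\mathcal B$,
$$\alpha(\cdot)(A)=E_\nu(1_A\mid\mathcal G)\qquad\nu\text{-a.s., for each }A\in\mathcal B.\tag{2}$$
The assumptions on the weights are
$$\sum_n r_n^2<\infty\quad\text{and}\quad \varepsilon_n:=d_n\sup_{k\ge n}r_{k-1}\longrightarrow0,\qquad\text{where } d_n=\Big(\sum_{k\ge n}r_k^2\Big)^{-1/2}.\tag{3}$$

Under (1)–(3), Theorem 1 of [1] provides a random probability measure $\mu$ such that $a_n(f)\to\mu(f)$ a.s. for each $f\in F$. It also describes the scaled errors
$$D_n(f)=d_n\{a_n(f)-\mu(f)\}.$$
Their finite-dimensional distributions converge stably to a Gaussian kernel, and
$$E_n\,\varphi(D_n(f))\overset{P}{\longrightarrow}\mathcal N(0,\sigma^2)(\varphi),\qquad \sigma^2=\mu\big((\alpha f)^2\big)-\mu(f)^2,\tag{4}$$
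for every $f\in F$ and every bounded continuous $\varphi:\mathbb R\to\mathbb R$.

We derive both limit statements from one estimate. If $v_n$ is the variance of $\alpha f$ under $a_n$, then
$$\Big|E_n\,e^{iD_n(f)}-e^{-v_n/2}\Big|\le\frac{3\|f\|^2}{2d_n}+\|f\|^3\varepsilon_n\qquad\text{a.s.}\tag{5}$$

The following remarks compare this approach with earlier work.

(i) The proof in [1] first shows, by [2], that $(X_n)$ is conditionally identically distributed. It then obtains $\mu$ from the limit theory of such sequences [3]. Asymptotic normality comes from an adaptation of a theorem in [4], which itself rests on a martingale central limit theorem (CLT) of Crimaldi, Letta and Pratelli [5]. The main hypothesis to be checked is, up to one negligible term,
$$Q_n:=d_n^2\sum_{k\ge n}\{a_{k+1}(f)-a_k(f)\}^2\overset{P}{\longrightarrow}\sigma^2.\tag{6}$$
This is done by expanding the square and finding the limits of three weighted series.

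(ii) The proof below removes both the martingale CLT and the verification of (6). The reason is that $v_n$, which is known at time $n$, already approximates every later $v_k$. Given $\mathcal F_n$, one can thus treat the variance as a constant and argue as for independent summands. No truncation or stopping time is needed.

(iii) Related CLTs for predictive rules are in [7–10]. A common tool in this literature is Crimaldi's almost sure conditional CLT [6]. Another, used in [10], is the CLT for martingale tails stated in terms of conditional variances; see [11,12]. The latter avoids (6), but still leaves the Gaussian approximation to a general theorem. Here that approximation is proved directly.

(iv) The ingredients are classical. Comparing a martingale with a Gaussian sum one increment at a time goes back to Lévy [13], and the version with characteristic functions is standard. Working with a variance that is measurable at the conditioning time is also a known device; compare [5,14]. Lemma 1 below is known from [1–3] and is reproved for completeness. The contribution of this note is the observation that, in model (1)–(3), these ideas give the non-random bound (5), and that the whole theorem follows from it.

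(v) It is asked in [1] whether (4) holds almost surely under (1)–(3) alone. By (5), it does. The criterion in [6] does not give this, because it requires $Q_n$ to converge a.s., and Example 2 shows that this can fail.

## 2. Preliminaries

We write $\mathcal N_p(0,C)$ for the centered, possibly degenerate, Gaussian law on $\mathbb R^p$ with covariance matrix $C$. The bounded continuous real functions on $\mathbb R^p$ are denoted by $C_b(\mathbb R^p)$. Random vectors $Z_n$ converge *stably* to a random probability measure $K$ on $\mathbb R^p$ if
$$E\{1_H\,\varphi(Z_n)\}\longrightarrow E\{1_H\,K(\varphi)\}\qquad\text{for all }H\in\mathcal A\text{ and }\varphi\in C_b(\mathbb R^p).$$

Besides basic properties of conditional expectations and regular conditional distributions, we use the following textbook facts; see [15,16].

- **Martingale convergence.** A bounded martingale converges a.s. and in $L^1$. If $Y$ is bounded and $\mathcal F_\infty$-measurable, the limit of $E_nY$ is $Y$.
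- **Continuity theorem.** Probability measures on $\mathbb R^p$ converge weakly to a probability measure $\lambda$ if their characteristic functions converge pointwise to that of $\lambda$.
- **Borel isomorphism.** There is a compact metrizable topology on $S$ whose Borel σ-field is $\mathcal B$.
- **Continuous functions on a compact metric space.** For such a topology, $C(S)$ is separable. Each positive linear functional on $C(S)$ that maps $1$ to $1$ is given by a unique probability measure (Riesz). A linear space of bounded functions that contains $C(S)$ and is closed under bounded pointwise limits of sequences contains $F$.

The last two facts serve only to construct $\mu$.

**Lemma 1.** *Assume* (1)–(2). *For each $f\in F$, the sequence $(a_n(f))$ is a martingale and $a_n(\alpha f)=a_n(f)$ a.s. Moreover, there is an $\mathcal F_\infty$-measurable random probability measure $\mu$ such that $a_n(f)\to\mu(f)$ a.s. for each $f\in F$. In particular, $\mu(\alpha f)=\mu(f)$ a.s.*

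**Proof.** By (2), $\alpha f=E_\nu(f\mid\mathcal G)$ $\nu$-a.s. Hence $\nu(\alpha f)=\nu(f)$, and $\alpha(\alpha f)=\alpha f$ $\nu$-a.s. We show by induction that
$$X_{n+1}\sim\nu\qquad\text{and}\qquad a_n(\alpha f)=a_n(f)\ \text{ a.s. for each }f\in F.$$
This is true for $n=0$. If it is true for $n$, then $\alpha(\alpha f)(X_{n+1})=\alpha f(X_{n+1})$ a.s., so (1) gives $a_{n+1}(\alpha f)=a_{n+1}(f)$ a.s. Also,
$$E_n\,a_{n+1}(f)=q_n\,a_n(f)+r_n\,a_n(\alpha f)=a_n(f)\qquad\text{a.s.}$$
Taking expectations yields $X_{n+2}\sim\nu$. This completes the induction and proves the martingale property.

The statement involves only the measurable structure of $S$, so we may take $S$ compact metric. Let $\Omega_0\in\mathcal F_\infty$ be the event that $a_n(f)$ converges for all $f$ in a fixed countable dense subset of $C(S)$. Then $P(\Omega_0)=1$. On $\Omega_0$, convergence extends to all of $C(S)$, and the limit defines a probability measure $\mu$ by the Riesz theorem. Put $\mu=\nu$ outside $\Omega_0$.

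For $f\in C(S)$, the variable $\mu(f)$ is $\mathcal F_\infty$-measurable and $E_n\,\mu(f)=a_n(f)$ a.s. for all $n$. Both properties pass to linear combinations and bounded pointwise limits, so they hold for every $f\in F$. Martingale convergence now gives $a_n(f)\to\mu(f)$ a.s. $\square$

## 3. Main Result

The next statement is Theorem 1 of [1], with the conditional convergence made almost sure and multivariate.

**Theorem 1.** *Assume* (1)–(3). *There is a random probability measure $\mu$ on $(S,\mathcal B)$, with $a_n(f)\to\mu(f)$ a.s. for each $f\in F$, for which the following holds. Given $p\ge1$ and $f_1,\dots,f_p\in F$, put*
$$Z_n=\big(D_n(f_1),\dots,D_n(f_p)\big).$$
*Let $\Sigma$ be the covariance matrix of $(\alpha f_1,\dots,\alpha f_p)$ under $\mu$. Its entries are a.s. equal to*
$$\sigma_{jk}=\int\alpha(x)(f_j)\,\alpha(x)(f_k)\,\mu(dx)-\mu(f_j)\,\mu(f_k).$$
*Then*
$$E_n\,\varphi(Z_n)\overset{a.s.}{\longrightarrow}\mathcal N_p(0,\Sigma)(\varphi)\qquad\text{for all }\varphi\in C_b(\mathbb R^p),\tag{7}$$
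*and $Z_n\to\mathcal N_p(0,\Sigma)$ stably.*

**Proof.** Lemma 1 provides $\mu$ and the formula for $\sigma_{jk}$. We prove in turn (5), (7) and stable convergence. Relations between random variables are understood almost surely.

*Proof of* (5). Fix $n\ge1$ and $f\in F$. For $k\ge n$, set
$$c=\|f\|,\qquad g=\alpha f,\qquad v_k=a_k(g^2)-a_k(g)^2,\qquad w_k=d_nr_k.$$
Thus $0\le v_k\le c^2$, $w_k\le\varepsilon_n$ and $\sum_{k\ge n}w_k^2=1$.

For any $h\in F$, condition (1) and Lemma 1 give
$$a_{k+1}(h)-a_k(h)=r_k\{\alpha h(X_{k+1})-a_k(\alpha h)\}.\tag{8}$$
Given $\mathcal F_k$, this increment has mean $0$ and variance at most $r_k^2\|h\|^2$. By orthogonality of martingale increments, $E_n\{a_k(h)-a_n(h)\}^2\le\|h\|^2/d_n^2$. Taking $h=g^2$ and $h=g$, and using the Cauchy–Schwarz inequality,
$$E_n|v_k-v_n|\le E_n|a_k(g^2)-a_n(g^2)|+2c\,E_n|a_k(g)-a_n(g)|\le\frac{3c^2}{d_n}.\tag{9}$$

Let $T_k=d_n\{a_n(f)-a_k(f)\}$, so that $T_n=0$ and $T_k\to D_n(f)$ as $k\to\infty$. By (8), given $\mathcal F_k$, the increment $T_{k+1}-T_k$ has mean $0$, variance $w_k^2v_k$ and modulus at most $2cw_k$. Its third absolute moment is therefore at most $2c^3w_k^3$. Apply the inequalities
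$$\Big|e^{ix}-1-ix+\frac{x^2}{2}\Big|\le\frac{|x|^3}{6}\quad(x\in\mathbb R),\qquad |e^{-y}-1+y|\le\min(y,y^2)\le y^{3/2}\quad(y\ge0)$$
with $x=T_{k+1}-T_k$ and $y=w_k^2v_n/2$. Since $1/3+2^{-3/2}<1$,
$$\Big|E_k\,e^{i(T_{k+1}-T_k)}-e^{-w_k^2v_n/2}\Big|\le\frac{w_k^2}{2}\,|v_k-v_n|+c^3w_k^3.\tag{10}$$

Put $\psi_k=E_n\,e^{iT_k}$ and $\eta=3c^2/(2d_n)+c^3\varepsilon_n$. Because $v_n$ is $\mathcal F_n$-measurable, (9) and (10) yield
$$\Big|\psi_{k+1}-e^{-w_k^2v_n/2}\,\psi_k\Big|=\Big|E_n\Big\{e^{iT_k}\Big(E_k\,e^{i(T_{k+1}-T_k)}-e^{-w_k^2v_n/2}\Big)\Big\}\Big|\le\eta\,w_k^2.$$
As $\psi_n=1$ and $0<e^{-w_k^2v_n/2}\le1$, induction on $m\ge n$ gives
$$\Big|\psi_m-\exp\Big(-\frac{v_n}{2}\sum_{k=n}^{m-1}w_k^2\Big)\Big|\le\eta\sum_{k=n}^{m-1}w_k^2.$$
Letting $m\to\infty$ proves (5), by conditional dominated convergence.

*Proof of* (7). Let $K_n$ be a regular conditional distribution of $Z_n$ given $\mathcal F_n$, and let $\Sigma_n$ be the covariance matrix of $(\alpha f_1,\dots,\alpha f_p)$ under $a_n$. By Lemma 1, $\Sigma_n\to\Sigma$ a.s. For $t\in\mathbb R^p$, inequality (5) applied to $h_t=\sum_jt_jf_j$ reads
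$$\Big|\int e^{it\cdot z}\,K_n(dz)-e^{-t\cdot\Sigma_nt/2}\Big|\le\frac{3\|h_t\|^2}{2d_n}+\|h_t\|^3\varepsilon_n.$$
Outside one null set, this holds for all $n$ and all $t\in\mathbb Q^p$, hence for all $t\in\mathbb R^p$ by continuity. The right-hand side tends to $0$ by (3). By the continuity theorem, $K_n\to\mathcal N_p(0,\Sigma)$ weakly with probability one. This proves (7).

*Stable convergence.* Fix $H\in\mathcal A$ and $\varphi\in C_b(\mathbb R^p)$, and put $Y=P(H\mid\mathcal F_\infty)$. Since $Z_n$ is $\mathcal F_\infty$-measurable,
$$E\{1_H\,\varphi(Z_n)\}=E\{(Y-E_nY)\,\varphi(Z_n)\}+E\{(E_nY)\,K_n(\varphi)\}.$$
Now $E_nY\to Y$ a.s. and in $L^1$, so the first term tends to $0$. By (7) and bounded convergence, the second tends to $E\{Y\,\mathcal N_p(0,\Sigma)(\varphi)\}$. This equals $E\{1_H\,\mathcal N_p(0,\Sigma)(\varphi)\}$, because $\Sigma$ is $\mathcal F_\infty$-measurable. $\square$

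Two examples illustrate what (5) adds to the original result. Neither is needed for the proof.

**Example 1.** Assume (1)–(2), and suppose $n^br_n$ has a finite positive limit for some $b>1/2$. Then $d_n$ is of order $n^{b-1/2}$ and $\varepsilon_n$ is of order $n^{-1/2}$, so (3) holds. For fixed $f$, the bound in (5) is $O(n^{1/2-b}+n^{-1/2})$. For Dirichlet sequences, where $\alpha(x)=\delta_x$ and $r_n=1/(n+1+\theta)$ with $\theta>0$, it is $O(n^{-1/2})$.

**Example 2.** Conditions (1)–(3) can hold while the sequence $Q_n$ in (6) a.s. fails to converge. Take $S=\{0,1\}$, $\alpha(x)=\delta_x$, $\nu\{1\}=1/4$ and $f(x)=x$. Define
$$\gamma_k=\frac1{\sqrt{\log(k+3)}},\qquad s_{k+1}=(1-\gamma_k)s_k,\qquad r_k=\sqrt{\gamma_ks_k}.$$
Since $s_k\le s_0e^{-k\gamma_k}$, we can choose $s_0>0$ so small that $\sum_kr_k\le1/8$. Then $1/8\le a_k(f)\le3/8$ for all $k$. Moreover, $r_k$ decreases and $r_k^2=s_k-s_{k+1}$. Hence
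$$d_n^{-2}=s_n\qquad\text{and}\qquad\varepsilon_n^2=\frac{\gamma_{n-1}}{1-\gamma_{n-1}}\longrightarrow0,$$
and Theorem 1 applies. In this case, $Q_n$ is the weighted average
$$Q_n=\sum_{k\ge n}\frac{r_k^2}{s_n}\,\{X_{k+1}-a_k(f)\}^2.$$

Fix $x\in\{0,1\}$. For $L\ge1$, consider the blocks $(X_{jL+1},\dots,X_{jL+L})$ with $1\le j\le9^L$. Given its past, each block equals $(x,\dots,x)$ with probability at least $8^{-L}$. The probability that none does is at most $\exp\{-(9/8)^L\}$, which is summable in $L$. By the Borel–Cantelli lemma, a.s., for every large $L$ there is $n\in[L,L9^L]$ with $X_{n+1}=\dots=X_{n+L}=x$.

For this $n$, the terms of $Q_n$ with $k\ge n+L$ have total weight
$$\frac{s_{n+L}}{s_n}\le\exp\{-L\,\gamma_{L9^L+L}\}\longrightarrow0\qquad\text{as }L\to\infty.$$
Taking $x=0$ and then $x=1$ gives
$$\liminf_nQ_n\le\frac9{64}<\frac{25}{64}\le\limsup_nQ_n\qquad\text{a.s.}$$

## References

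1. Berti, P.; Pratelli, L.; Rigo, P. A central limit theorem for predictive distributions. *Mathematics* **2021**, *9*, 3211.
2. Berti, P.; Dreassi, E.; Pratelli, L.; Rigo, P. A class of models for Bayesian predictive inference. *Bernoulli* **2021**, *27*, 702–726.
3. Berti, P.; Pratelli, L.; Rigo, P. Limit theorems for a class of identically distributed random variables. *Ann. Probab.* **2004**, *32*, 2029–2052.
4. Berti, P.; Crimaldi, I.; Pratelli, L.; Rigo, P. A central limit theorem and its applications to multicolor randomly reinforced urns. *J. Appl. Probab.* **2011**, *48*, 527–546.
5. Crimaldi, I.; Letta, G.; Pratelli, L. A strong form of stable convergence. In *Séminaire de Probabilités XL*; Lecture Notes in Mathematics 1899; Springer: Berlin, Germany, 2007; pp. 203–225.
6. Crimaldi, I. An almost sure conditional convergence result and an application to a generalized Pólya urn. *Int. Math. Forum* **2009**, *4*, 1139–1156.
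7. Fortini, S.; Petrone, S. Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. R. Stat. Soc. B* **2020**, *82*, 1087–1114.
8. Fortini, S.; Ng, K.; Petrone, S.; Rousseau, J.; Wei, S. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. *arXiv* **2026**, arXiv:2602.04596.
9. Battiston, M.; Cappello, L. Limit theorems for almost conditionally identically distributed random variables. *arXiv* **2026**, arXiv:2611.28967.
10. Fong, E.; Yiu, A. Asymptotics for parametric martingale posteriors. *arXiv* **2024**, arXiv:2410.17692.
11. Heyde, C.C. On central limit and iterated logarithm supplements to the martingale convergence theorem. *J. Appl. Probab.* **1977**, *14*, 758–775.
12. Hall, P.; Heyde, C.C. *Martingale Limit Theory and Its Application*; Academic Press: New York, NY, USA, 1980.
13. Lévy, P. Propriétés asymptotiques des sommes de variables aléatoires enchaînées. *Bull. Sci. Math.* **1935**, *59*, 84–96, 109–128.
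14. Eagleson, G.K. Martingale convergence to mixtures of infinitely divisible laws. *Ann. Probab.* **1975**, *3*, 557–562.
15. Kallenberg, O. *Foundations of Modern Probability*, 2nd ed.; Springer: New York, NY, USA, 2002.
16. Kechris, A.S. *Classical Descriptive Set Theory*; Springer: New York, NY, USA, 1995.
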